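\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}
\newcommand{\done}{\qquad$\blacksquare$\medskip}
\allowdisplaybreaks
\begin{document}

\title{\textbf{Asymptotic Theory for Clustered Samples\\ of Arbitrary Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hansen and Lee (2019) prove a studentized central limit theorem for clustered samples with heterogeneous and unbounded cluster sizes. Their observations have fixed dimension. We obtain chi-square inference with no restriction on the dimension, using only their second-moment conditions applied to one-dimensional projections. The usual Wald statistic cannot deliver this: its size can tend to one however slowly the dimension grows. We modify it by leaving each pair of clusters out of the covariance matrix which weights their cross product. The limit theory requires neither symmetry, nor independent coordinates, nor a consistent covariance estimator. A ridge term permits more variables than clusters. Without one, the dimension can be proportional to the number of clusters, with any ratio below one under a small-ball condition, and the test has the local power of Hotelling's test in Gaussian samples.
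\end{abstract}

\section{Introduction}

Cluster-robust tests are often applied to hypotheses whose dimension $p$ is not small compared with the number of clusters $G$. The Wald test is known to over-reject increasingly as restrictions are added (MacKinnon, Nielsen and Webb, 2023). The general large-$G$ theory does not address this situation. Hansen and Lee (2019, Theorems 2--4) establish asymptotic normality of the studentized sample mean, and hence a chi-square limit for the Wald statistic, under unrestricted within-cluster dependence. They hold $p$ fixed.

This paper removes that restriction. We study a leave-two-out Wald statistic which is asymptotically equivalent to the usual one when $p$ is fixed. If the conditions of Hansen and Lee hold with two moments for the one-dimensional projections of the data, then a ridge version of the statistic is asymptotically $\chi_p^2$ along \emph{every} sequence of dimensions. Their trade-off between higher moments and larger clusters is also covered, under a balance condition on the cluster covariance matrices and a conditioning requirement. For fixed $p$ and no ridge term both of these hold automatically.

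Some modification of the statistic is unavoidable. We show that under the same conditions the usual Wald test can reject a true hypothesis with probability tending to one, even if $p$ diverges arbitrarily slowly. The cause is skewness, which correlates the sample mean with the estimated covariance matrix. The modification costs no local power in the Gaussian benchmark.

The technical difficulty is that the estimated weight matrix is inconsistent once $p$ is proportional to $G$. Its noise contributes to the statistic at first order, and is generated by the same clusters as the sample mean. We show that only the component of this noise which is \emph{linear} in the cluster sums can interact with the mean, and that this component is negligible under a Lindeberg condition.

In fixed dimension, Djogbenou, MacKinnon and Nielsen (2019) give a theory close to that of Hansen and Lee. Later extensions include two-way clustering (Yap, 2024) and reweighting for very large clusters (Yomakou, Taamouti and Tsyawo, 2026). Work on growing dimension has followed three routes.

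The first estimates the weight matrix consistently, and takes the dimension to be of smaller order than the sample size. Examples are Newey and Windmeijer (2009), Hjort, McKeague and Van Keilegom (2009), and Chen, Peng and Qin (2009). Newey and Windmeijer (2009, p.~689) single out the estimated weight matrix as the obstacle to proportional growth.

The second allows proportional growth by restricting the distribution. Hotelling's statistic is analyzed by Bai and Saranadasa (1996) under normality, and by Pan and Zhou (2011) and Li, Pan and Zhou (2026) for linear transformations of independent coordinates. Chen, Paul, Prentice and Wang (2011) study a ridge version. The paper closest to ours is Boot and Ligtenberg (2025). They allow clustering and a number of moments proportional to $G$, assuming that each cluster sum is symmetrically distributed, as in Efron (1969). Our results need no such assumption.

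The third avoids inverting a full covariance estimate. It includes Chen and Qin (2010), the jackknife tests of Crudu, Mellace and S\'andor (2021) and Mikusheva and Sun (2022), and the clustered procedures of Ligtenberg (2026) and Koles\'ar, Min, Wang and Zhang (2026). Their weights are nonrandom given the regressors or instruments. Kim and Ramdas (2024) obtain validity in all dimensions by splitting the sample, at a cost in power. We borrow the deletion of diagonal terms from this literature. Leaving a pair of observations out of its own weight is also an existing device, used for diagonal weights by Park and Ayyala (2013). Our contribution is the distribution theory for a full and inconsistent weight matrix.

Section 2 describes the sampling framework and Section 3 the failure of the Wald statistic. Section 4 states the main theorem, and Section 5 verifies its conditioning requirement. Sections 6 and 7 treat local power and moment condition models. All proofs are in the Appendix.

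\section{Cluster Sampling}

The data are a triangular array $X_i\in\mathbb{R}^p$, $i=1,\dots,n$, where $p=p_n$. They fall into $G$ known, mutually independent clusters of sizes $n_1,\dots,n_G$. Nothing is assumed about dependence inside a cluster. Let $\widetilde X_g$ be the sum of the observations in cluster $g$, and suppose that $E\widetilde X_g=n_g\mu$. Put
\[
\Omega_n=\frac1n\sum_{g=1}^G\var(\widetilde X_g),\qquad \lambda_n=\lambda_{\min}(\Omega_n)>0 .
\]
The standardized cluster sums and their covariance matrices are
\[
Y_g=(n\Omega_n)^{-1/2}(\widetilde X_g-E\widetilde X_g),\qquad \Sigma_g=EY_gY_g',\qquad \sum_{g=1}^G\Sigma_g=I_p .
\]

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the root sum of squares of an array, and $\|\cdot\|_*$ for the sum of singular values. The letter $u$ always denotes a unit vector in $\mathbb{R}^p$. Sums over $g\ne h$ run over ordered pairs. Constants $C$ may change from line to line and do not depend on $n$.

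\begin{assumption}\label{A1}
For some $2\le r<\infty$,
\begin{equation}\label{sizes}
\frac{\big(\sum_{g}n_g^r\big)^{2/r}}{n\lambda_n}\le C,\qquad \max_{g\le G}\frac{n_g^2}{n\lambda_n}\to0,
\end{equation}
and, with $e_i=X_i-EX_i$,
\begin{equation}\label{ui}
\omega(M)=\sup_{n,i,u}E\big(|u'e_i|^r1(|u'e_i|>M)\big)\to0\quad\text{as }M\to\infty .
\end{equation}
\end{assumption}

The conditions in (\ref{sizes}) are (11)--(12) of Hansen and Lee (2019), the weaker of their two formulations. For fixed $p$, (\ref{ui}) follows from their requirement that $\|X_i\|^r$ be uniformly integrable. Neither display restricts the growth of $p$.

\section{The Conventional Wald Statistic}

Let $U_g=\widetilde X_g-n_g\mu$ and $\widetilde\Omega_n=n^{-1}\sum_gU_gU_g'$. The cluster-robust Wald statistic is
\begin{equation}\label{Q}
Q_n=n(\overline X_n-\mu)'\widetilde\Omega_n^{-1}(\overline X_n-\mu)=p+\frac1n\sum_{g\ne h}U_g'\widetilde\Omega_n^{-1}U_h .
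\end{equation}
For fixed $p$, Assumption \ref{A1} gives $Q_n\xrightarrow{d}\chi^2_p$. This approximation does not extend to any rate of growth of $p$.

\begin{theorem}\label{fail}(Failure of the Wald statistic).
Let the clusters have a common size, and let $p\to\infty$ with $p\le G/2$. There is a clustered sample with identical marginal distributions which satisfies Assumption \ref{A1} with $r=2$ and for which $(Q_n-p)/\sqrt p\xrightarrow{p}\infty$.
\end{theorem}

For this sample the chi-square test has asymptotic size one. Centering the covariance estimator at $\overline X_n$ does not help, since it replaces $Q_n$ by $Q_n/(1-Q_n/G)\ge Q_n$. Nor does a wild bootstrap which attaches random signs to the $U_g$. The bootstrap distribution of $Q_n$ has mean $p$ and variance at most $2p$, so its quantiles are $p+O(\sqrt p)$.

\section{Central Limit Theory}

The cross products in (\ref{Q}) are biased because $\widetilde\Omega_n$ contains $U_g$ and $U_h$. Let $\Gamma_n$ be a nonrandom positive semi-definite matrix, possibly zero, and define
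\[
\widetilde\Omega_{gh}=\frac1n\sum_{k\ne g,h}U_kU_k'+\Gamma_n,\qquad a_{gh}=\frac1nU_g'\widetilde\Omega_{gh}^{-1}U_h .
\]
The leave-two-out Wald statistic is
\begin{equation}\label{L}
L_n=p+\sqrt p\;\frac{\sum_{g\ne h}a_{gh}}{\big(\sum_{g\ne h}a_{gh}^2\big)^{1/2}} .
\end{equation}
Set $L_n=p$ when this expression is undefined. One matrix inversion suffices to compute it: if $P_{gh}=n^{-1}U_g'(\widetilde\Omega_n+\Gamma_n)^{-1}U_h$, the Woodbury identity gives
\[
a_{gh}=\frac{P_{gh}}{(1-P_{gg})(1-P_{hh})-P_{gh}^2}.
\]

Two further conditions appear in the general statement. Let $\kappa_n=1+\tr(\Omega_n^{-1}\Gamma_n)/p$.

\begin{assumption}\label{A2}
$\sum_{g}\|\Sigma_g\|\le C$.
\end{assumption}

\begin{assumption}\label{A3}
Along any subsequence on which $p$ is bounded, $\kappa_n\to1$. Moreover,
\[
\lim_{c\downarrow0}\,\limsup_{n\to\infty}P\Big(\min_{g\ne h}\lambda_{\min}\big(\Omega_n^{-1/2}\widetilde\Omega_{gh}\Omega_n^{-1/2}\big)<c\,\kappa_n\Big)=0 .
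\]
\end{assumption}

\begin{theorem}\label{main}(CLT in arbitrary dimension).
Under Assumptions \ref{A1}--\ref{A3}, for any sequence $p=p_n$,
\begin{equation}\label{chi}
\sup_{x}\big|P(L_n\le x)-P(\chi^2_p\le x)\big|\to0 .
\end{equation}
If $p$ is bounded, then also $L_n-Q_n\xrightarrow{p}0$.
\end{theorem}

Assumption \ref{A2} limits the extent to which different clusters are informative about different directions. It is automatic when $p$ is bounded, because $\sum_g\tr\Sigma_g=p$. It is automatic when $r=2$, because $\|\Sigma_g\|\le Cn_g^2/(n\lambda_n)$. It also holds if the matrices $\var(\widetilde X_g)$ are proportional or have bounded condition numbers. It is thus an additional restriction only when $r>2$ and $p$ is unbounded. We do not know whether it can be dropped in that case.

Assumption \ref{A3} asks that the smallest eigenvalue of the standardized covariance estimate be comparable to its average eigenvalue. It does not ask for consistency. For fixed $p$ and $\Gamma_n=0$ it follows from Assumption \ref{A1}. Theorem \ref{main} therefore contains the chi-square limit of Hansen and Lee for every $r$.

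The proof uses Assumption \ref{A1} only through the Lindeberg condition
\begin{equation}\label{lind}
\ell(\varepsilon)=\sum_{g=1}^G\sup_uE\big((u'Y_g)^21(|u'Y_g|>\varepsilon)\big)\to0\quad\text{for every }\varepsilon>0 .
\end{equation}
Hence it is enough that Assumption \ref{A1} hold after some nonsingular linear transformation of the data. When $\Gamma_n=0$ the statistic is invariant to such transformations, and the user need not know the rate of convergence of any coordinate of $\overline X_n$.

\section{Conditioning of the Weight Matrix}

The next result gives primitive conditions for Assumption \ref{A3}. Let $\tau>0$ be any constant.

\begin{theorem}\label{cond}(Conditioning).
Suppose Assumptions \ref{A1} and \ref{A2} hold. Then Assumption \ref{A3} holds in each of the following cases.
\begin{enumerate}
\item $\Gamma_n=0$ and
\[
p^{1-2/r}\,\frac{\big(\sum_gn_g^r\big)^{2/r}}{n\lambda_n}\le C_0,\qquad p\max_{g\le G}\frac{n_g^2}{n\lambda_n}\le c_0,
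\]
where $C_0$ is arbitrary and $c_0>0$ depends only on $C_0$, $r$ and $\omega$.
\item $\Gamma_n=0$, $\limsup p/G<1$, and $P(\sqrt G\,|u'Y_g|\le t)\le Ct$ for all $g$, $u$ and $t>0$.
\item $\Gamma_n=\tau n^{-1}\big(\sum_gn_g^2\big)I_p$, $p\to\infty$, and $\lambda_{\max}(\Omega_n)\le C\lambda_n$.
\item $\Gamma_n=\tau p\,n^{-1}\big(\max_gn_g^2\big)I_p$ and $r=2$.
\end{enumerate}
\end{theorem}

The first two cases use no regularization. If the clusters have equal size $m$ and $\lambda_n$ is of order $m$, as with a cluster random effect, case 1 allows $p$ up to a positive fraction of $G$. It applies to discrete data. Case 2 allows any fraction below one, and holds when the variables $\sqrt G\,u'Y_g$ have uniformly bounded densities. The ratio cannot be increased beyond one, since with $\Gamma_n=0$ the matrix $\widetilde\Omega_{gh}$ is singular for $p>G-2$.

The last two cases put no upper bound on $p$. Since Assumption \ref{A2} is automatic for $r=2$, case 4 gives the result announced in the Introduction.

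\begin{corollary}\label{free}
If Assumption \ref{A1} holds with $r=2$ and $\Gamma_n=\tau p\,n^{-1}(\max_gn_g^2)I_p$, then (\ref{chi}) holds for every sequence of dimensions.
\end{corollary}

In particular, $L_n$ is valid for the samples of Theorem \ref{fail}.

\section{Local Power}

Now compute $U_g$, $\widetilde\Omega_n$ and $L_n$ at a hypothesized value $\mu_0$ in place of the true mean $\mu$. Assumption \ref{A3} continues to refer to the true mean. Define
\[
\Delta=\sqrt n\,\Omega_n^{-1/2}(\mu-\mu_0),\qquad H_n=\Omega_n^{1/2}(\widetilde\Omega_n+\Gamma_n)^{-1}\Omega_n^{1/2}.
\]

\begin{theorem}\label{power}(Local alternatives).
Suppose Assumptions \ref{A1}--\ref{A3} hold, $p\to\infty$, $\|\Delta\|^2=O(\sqrt p)$, and $\|\Delta\|^2\sum_gn_g^2/n^2\to0$. Then
\[
\frac{L_n-p}{\sqrt{2p}}-\frac{\Delta'H_n\Delta}{\sqrt{2\tr H_n^2}}\xrightarrow{d}N(0,1).
\]
\end{theorem}

As a benchmark, take equal cluster sizes, i.i.d.\ Gaussian cluster sums, $\Gamma_n=0$ and $p/G\to y<1$. The standard inverse Wishart limits are $u'H_nu\xrightarrow{p}(1-y)^{-1}$ and $p^{-1}\tr H_n^2\xrightarrow{p}(1-y)^{-3}$. The drift is then $\|\Delta\|^2\sqrt{(1-y)/(2p)}$. This is the drift of Hotelling's exact test (compare Bai and Saranadasa, 1996).

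\section{Moment Condition Models}

Let $m(Z_i,\theta)$ be a $p$-vector of moment functions, possibly nonlinear, whose cluster sums have mean zero at $\theta_0$. Let $L_n(\theta)$ be the statistic (\ref{L}) computed from $X_i=m(Z_i,\theta)$ with $\mu=0$, and let $\chi^2_{p,1-\alpha}$ be the $1-\alpha$ quantile of $\chi^2_p$. Theorem \ref{main} immediately yields confidence sets of Anderson--Rubin type.

\begin{corollary}
If $m(Z_i,\theta_0)$ satisfies Assumptions \ref{A1}--\ref{A3}, then the set $\{\theta:L_n(\theta)\le\chi^2_{p,1-\alpha}\}$ contains $\theta_0$ with probability tending to $1-\alpha$.
\end{corollary}

No identification condition is needed. This covers the proportional regime of Boot and Ligtenberg (2025) for moment functions which need not be symmetric. We do not treat statistics evaluated at an estimated parameter.

\section{Appendix}

Lemmas \ref{Llind}--\ref{Lcf} are proved under Assumptions \ref{A1} and \ref{A2}. To cover Theorem \ref{power}, we carry along nonrandom vectors $m_g$ with $\sum_g\|m_g\|^2\to0$. They are zero in the other theorems. Put
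\[
v_g=\|\Sigma_g\|+\|m_g\|^2,\qquad v_B=\prod_{g\in B}v_g,\qquad V=\sum_gY_gY_g',\qquad \Gamma=\Omega_n^{-1/2}\Gamma_n\Omega_n^{-1/2}.
\]
Thus $\sum_gv_g\le C$. The operator $E_B$ integrates over $(Y_g)_{g\in B}$ with the other clusters held fixed. If a matrix $A$ does not depend on $Y_g$, then $E_g\|AY_g\|^2\le v_g\|A\|_F^2$.

We use the Efron--Stein inequality in the form $\var(Z)\le\sum_gE(Z-Z_g)^2$, valid whenever $Z_g$ does not depend on $Y_g$ (Boucheron, Lugosi and Massart, 2013, Theorem 3.1).

\begin{lemma}\label{Llind}
Let $w_g=n_g/\sqrt{n\lambda_n}$ and $\bar w=\max_gw_g$. Then
\begin{equation}\label{ellb}
\ell(\varepsilon)\le2\varepsilon^{2-r}\,\omega\big(\varepsilon/(2\bar w)\big)\sum_gw_g^r .
\end{equation}
Hence (\ref{lind}) holds and $\max_gv_g\to0$. Further, let $A_g$ be a random matrix not depending on $Y_g$, and suppose that
\begin{equation}\label{aui}
\lim_{M\to\infty}\limsup_{n\to\infty}\max_g\,p^{-1}E\big(\|A_g\|_F^21(\|A_g\|_F^2>Mp)\big)=0 .
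\end{equation}
Then $\sum_gE\big(\|A_gY_g\|^21(\|A_gY_g\|>\eta\sqrt p)\big)=o(p)$ for every $\eta>0$.
\end{lemma}

\pf{Lemma \ref{Llind}} We have $|u'Y_g|\le w_g|\bar e|$, where $\bar e$ is the cluster average of $u_1'e_i$ for some unit vector $u_1$. The function $2(|x|^r-(M/2)^r)_+$ is convex and dominates $|x|^r1(|x|>M)$. Jensen's inequality gives $E|\bar e|^r1(|\bar e|>M)\le2\omega(M/2)$, a version of Lemma 1 of Hansen and Lee (2019). This implies (\ref{ellb}). Also $\|\Sigma_g\|\le\varepsilon^2+\ell(\varepsilon)$.

Let $A$ be nonrandom with rows $\alpha_ju_j'$ and $\sum_j\alpha_j^2\le Mp$, and set $\varepsilon=\eta/\sqrt{2M}$. The rows with $|u_j'Y_g|\le\varepsilon$ contribute at most $\eta^2p/2$ to $\|AY_g\|^2$. Therefore
\[
\|AY_g\|^21(\|AY_g\|>\eta\sqrt p)\le2\sum_j\alpha_j^2(u_j'Y_g)^21(|u_j'Y_g|>\varepsilon).
\]
Conditioning on $A_g$, the sum in the lemma is at most $2Mp\,\ell(\varepsilon)+\sum_gv_gE\|A_g\|_F^21(\|A_g\|_F^2>Mp)$. Divide by $p$, let $n\to\infty$, and then let $M\to\infty$.\done

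We next set up a calculus for deleting clusters. It is modeled on the derivative and divergence operators of Malliavin calculus (see Nourdin and Peccati, 2012).

A \emph{statistic} $\Phi$ is a family of square integrable random arrays $\Phi_K$, indexed by $K\subset\{1,\dots,G\}$, such that $\Phi_K$ is a function of $(Y_k)_{k\notin K}$. We write $\Phi$, $\Phi_g$ and $\Phi_{gh}$ for $\Phi_\emptyset$, $\Phi_{\{g\}}$ and $\Phi_{\{g,h\}}$. Define
\[
D_g\Phi_K=\Phi_K-\Phi_{K\cup g},\qquad D_B=\prod_{g\in B}D_g,\qquad |\Phi|_j^2=\max_K\sum_{|B|\le j}E\|D_B\Phi_K\|_F^2 .
\]
Here $D_\emptyset$ is the identity, and $D_B\Phi_K=0$ if $B$ meets $K$. If the values of a statistic $A$ are linear maps on $\mathbb{R}^p$, define
\[
(\delta A)_K=\sum_{g\notin K}A_{K\cup g}Y_g .
\]
Because $EY_g=0$, every conformable statistic $\Psi$ satisfies
\begin{equation}\label{dual}
E\langle(\delta A)_K,\Psi_K\rangle=\sum_{g\notin K}E\langle A_{K\cup g}Y_g,D_g\Psi_K\rangle .
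\end{equation}

We also need a covariance bound. Suppose $E_gZ_g=0$, and for $h\neq g$ let $Z_{g,h}$ not depend on $Y_h$ and satisfy $E_gZ_{g,h}=0$. Then $E\langle Z_g,Z_h\rangle=E\langle Z_g-Z_{g,h},Z_h-Z_{h,g}\rangle$, so
\begin{equation}\label{cov}
E\Big\|\sum_gZ_g\Big\|_F^2\le\sum_gE\|Z_g\|_F^2+\sum_{g\ne h}E\|Z_g-Z_{g,h}\|_F^2 .
\end{equation}

\begin{lemma}\label{Ldiv}
For each fixed $j\ge0$, $|\delta A|_j\le C|A|_{j+1}$. Moreover, $|\delta A|_0^2\le C|A|_0|A|_2$.
\end{lemma}

\pf{Lemma \ref{Ldiv}} For $B$ disjoint from $K$,
\[
D_B(\delta A)_K=\sum_{g\in B}(D_{B\setminus g}A_{K\cup g})Y_g+\sum_{g\notin K\cup B}(D_BA_{K\cup g})Y_g .
\]
The mean square of the first sum is at most $|B|\sum_{g\in B}v_gE\|D_{B\setminus g}A_{K\cup g}\|_F^2$. By (\ref{cov}), that of the second is at most
\[
\sum_gv_g\Big(E\|D_BA_{K\cup g}\|_F^2+\sum_{h\notin B}E\|D_{B\cup h}A_{K\cup g}\|_F^2\Big).
\]
Summing over $|B|\le j$ and using $\sum_gv_g\le C$ proves the first claim. For the second, take $\Psi=\delta A$ in (\ref{dual}). The Cauchy--Schwarz inequality gives $|\delta A|_0^2\le C|A|_0|\delta A|_1\le C|A|_0|A|_2$.\done

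\begin{lemma}\label{Llln}
Let $N_g\ge0$, and for $k\ne g$ let $N_{g,k}$ not depend on $Y_k$. Suppose that
\[
\sum_gEN_g^2+\sum_{g\ne k}E(N_g-N_{g,k})^2\le Cp
\]
and that $\sum_gEN_g^21(N_g>\eta\sqrt p)=o(p)$ for every $\eta>0$. Then $E|\sum_g(N_g^2-E_gN_g^2)|=o(p)$. In particular,
\begin{equation}\label{trV}
E|\tr V-p|=o(p).
\end{equation}
\end{lemma}

\pf{Lemma \ref{Llln}} Let $f(x)=\min(x^2,\eta^2p)$. Replacing $N_g^2$ by $f(N_g)$ changes the sum by $o(p)$ in $L^1$. The function $f$ vanishes at zero and has Lipschitz constant $2\eta\sqrt p$. Apply (\ref{cov}) with $Z_g=(1-E_g)f(N_g)$ and $Z_{g,k}=(1-E_g)f(N_{g,k})$ to obtain $E(\sum_gZ_g)^2\le C\eta^2p^2$. As $\eta$ is arbitrary, the claim follows. For (\ref{trV}), take $N_g=N_{g,k}=\|Y_g\|$ and use Lemma \ref{Llind} with $A_g=I_p$.\done

We now replace the inverse covariance matrix by a bounded version. Fix $0<c\le1/2$ and a smooth function $\varphi:\mathbb{R}\to\mathbb{R}$ with $\varphi(x)=1/x$ for $|x|\ge c$. Constants may depend on $\varphi$. Define
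\[
\xi_g=\kappa_n^{-1/2}(Y_g+m_g),\qquad \Xi_K=\kappa_n^{-1}\Gamma+\sum_{k\notin K}\xi_k\xi_k',\qquad W_K=\varphi(\Xi_K).
\]
Then $W$ is a symmetric matrix-valued statistic, $\|W_K\|\le C$, and $W_K=\Xi_K^{-1}$ whenever $\lambda_{\min}(\Xi_K)\ge c$.

\begin{lemma}\label{LW}
There are numbers $q_g\geq 0$ with $\sum_gq_g\to0$ such that, for all $K$, $g$, $u$ and $|B|\le4$, and all values of the clusters not integrated out,
\begin{align}
E_B\|(D_BW_K)u\|^2&\le Cv_B,\label{W1}\\
E_g\|D_gW_K\|_*^2&\le Cpv_g,\label{W2}\\
E_g\big(u'(D_gW_K)u\big)^2&\le Cq_g.\label{W3}
\end{align}
In particular, $E\|D_BW_K\|_F^2\le Cpv_B$ and $|W|_4\le C\sqrt p$.
\end{lemma}

\pf{Lemma \ref{LW}} We reduce to resolvents by the method of Helffer and Sj\"ostrand (1989). Write $z=x+iy$. Let $\chi$ be a smooth compactly supported function on $\mathbb{C}$ equal to one on $|z|\le2c$, and set
\[
f(z)=\chi(z)\sum_{j=0}^5\varphi^{(j)}(x)\frac{(iy)^j}{j!}+\frac{1-\chi(z)}{z}.
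\]
Then $f=\varphi$ on $\mathbb{R}$ and $f(z)=1/z$ for large $|z|$. The operator $\bar\partial=(\partial_x+i\partial_y)/2$ maps the Taylor sum to $\varphi^{(6)}(x)(iy)^5/(2\cdot5!)$. On the support of $\bar\partial\chi$, that sum differs from $1/z$ by $O(|y|^6)$. Hence $\bar\partial f$ has compact support and $|\bar\partial f|\le C|y|^5$. In the Cauchy--Pompeiu formula the integral over a large circle vanishes, so
\begin{equation}\label{HS}
W_K=\frac1\pi\int\bar\partial f(z)\,R_K\,dx\,dy,\qquad R_K=(\Xi_K-zI_p)^{-1}.
\end{equation}

Fix a nonreal $z$ in the support of $\bar\partial f$. For a suitable constant, $b=C/|y|\ge1$ bounds $\max(1,t)/|t-z|$ over $t\ge0$. If $k\notin K$, then $\Xi_K-\xi_k\xi_k'$ is positive semi-definite, so $\xi_k=\Xi_K^{1/2}w$ for some $\|w\|\le1$. Therefore
\begin{equation}\label{Rb}
\|R_K\|\le b,\qquad\|R_K\xi_k\|\le b,\qquad|\xi_k'R_K\xi_k|\le b .
\end{equation}
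The resolvent identity gives, for $k\notin K$,
\begin{equation}\label{res}
D_kR_K=-R_K\xi_k\xi_k'R_{K\cup k}=-(1-\xi_k'R_K\xi_k)\,R_{K\cup k}\xi_k\xi_k'R_{K\cup k}.
\end{equation}

We claim that for $B$ disjoint from $K$, and $w\in\mathbb{C}^p$ not depending on $(Y_k)_{k\in B}$,
\begin{equation}\label{ind}
E_B\|(D_BR_K)w\|^2\le C_{|B|}\,b^{2|B|}\,v_B\,\|R_{K\cup B}w\|^2 .
\end{equation}
This is trivial for $B=\emptyset$, and we use induction on $|B|$. Pick $k\in B$. Apply the product rule $D_l(\Phi\Psi)_K=(D_l\Phi_K)\Psi_{K\cup l}+\Phi_KD_l\Psi_K$ repeatedly to the first expression in (\ref{res}). This gives
\[
(D_BR_K)w=-\sum_{B_1,B_2}\big[(D_{B_1}R_K)\xi_k\big]\,\big[\xi_k'(D_{B_2}R_{K\cup B_1\cup k})w\big],
\]
where $B_1$ runs over the subsets of $B\setminus k$ and $B_2=B\setminus(B_1\cup k)$. The second bracket does not depend on the clusters in $B_1$. For the first, the induction hypothesis and (\ref{Rb}) give the nonrandom bound
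\[
E_{B_1}\|(D_{B_1}R_K)\xi_k\|^2\le Cb^{2|B_1|}v_{B_1}\|R_{K\cup B_1}\xi_k\|^2\le Cb^{2|B_1|+2}v_{B_1}.
\]
Applying $E_k$ to the squared modulus of the second bracket gives at most $v_k\|(D_{B_2}R_{K\cup B_1\cup k})w\|^2$. Applying $E_{B_2}$ and the induction hypothesis then gives at most $Cb^{2|B_2|}v_kv_{B_2}\|R_{K\cup B}w\|^2$. This proves (\ref{ind}). In particular $E_B\|(D_BR_K)u\|^2\le Cb^{10}v_B$ for $|B|\le4$.

Next, $D_gR_K$ has rank at most one, so $\|D_gR_K\|_*\le b^2\|\xi_g\|$, and $E\|\xi_g\|^2\le pv_g$. Finally, the second expression in (\ref{res}) and the bound $\|D_gR_K\|\le2b$ give
\[
|u'(D_gR_K)u|\le2b^3\min(|w'\xi_g|^2,1)
\]
for a complex unit vector $w$ not depending on $Y_g$. Separating real and imaginary parts, $E_g|u'(D_gR_K)u|^2\le Cb^6q_g$, where $q_g=\sup_uE\min((u'\xi_g)^4,1)$. For every $\varepsilon>0$,
\[
\sum_gq_g\le8\varepsilon^2\sum_gv_g+\varepsilon^{-2}\ell(\varepsilon)+8\sum_g\|m_g\|^4,
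\]
so $\sum_gq_g\to0$. Since $\int|\bar\partial f|\,b^5\,dx\,dy\le C$, Minkowski's inequality in (\ref{HS}) gives (\ref{W1})--(\ref{W3}).\done

Define the statistics $\gamma=\delta W$ and $J=\delta(\gamma')=\delta^2W$. Explicitly,
\[
\gamma_g=\sum_{h\ne g}W_{gh}Y_h,\qquad J=\sum_gY_g'\gamma_g=\sum_{g\ne h}Y_g'W_{gh}Y_h .
\]
Lemmas \ref{Ldiv} and \ref{LW} give
\begin{equation}\label{gJ}
|\gamma|_3+|J|_2\le C\sqrt p .
\end{equation}

The part of a statistic which is linear in $Y_g$ is measured by
\[
(\nabla_g\Phi)_K=E_g(Y_g\otimes\Phi_K)=E_g(Y_g\otimes D_g\Phi_K),
\]
which vanishes if $g\in K$. Below, $\delta$ contracts the indices of $\nabla_gW$ inherited from $W$. Separating the terms of $\gamma_g$ and $J$ in which the integrated cluster appears as an explicit factor gives, for $h\ne g$,
\begin{equation}\label{comm}
E_h(Y_h\gamma_g')=\Sigma_hW_{gh}+(\delta\nabla_hW)_g,\qquad E_g(Y_gJ)=2\Sigma_g\gamma_g+\delta^2\nabla_gW .
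\end{equation}
The last term in each identity would vanish for symmetric clusters with $m_g=0$. The following lemma takes the place of symmetry.

\begin{lemma}\label{Lkey}
$\sum_g\big(|\nabla_gW|_0+|\delta\nabla_gW|_0+|\delta^2\nabla_gW|_0\big)=o(\sqrt p)$.
\end{lemma}

\pf{Lemma \ref{Lkey}} Fix $K\not\ni g$ and hold all clusters other than $g$ fixed. Let $\Theta=D_gW_K$, and let $(Y^\circ,\Theta^\circ)$ be an independent copy of $(Y_g,\Theta)$. Then
\[
\|E_g(Y_g\otimes\Theta)\|_F^2=E\big((Y_g'Y^\circ)\tr(\Theta\Theta^\circ)\big)\le(\tr\Sigma_g^2)^{1/2}\big(E(\tr\Theta\Theta^\circ)^2\big)^{1/2}.
\]
Expand $\Theta^\circ$ in its eigenvectors. Minkowski's inequality and (\ref{W3}) bound the mean square of $\tr(\Theta\Theta^\circ)$ given $\Theta^\circ$ by $Cq_g\|\Theta^\circ\|_*^2$. By (\ref{W2}), $E(\tr\Theta\Theta^\circ)^2\le Cpv_gq_g$. Since $\tr\Sigma_g^2\le pv_g^2$, H\"older's inequality gives
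\[
\sum_g|\nabla_gW|_0\le C\sqrt p\sum_gv_g^{3/4}q_g^{1/4}\le C\sqrt p\Big(\sum_gq_g\Big)^{1/4}=o(\sqrt p).
\]

For a scalar $Z$ we have $\|E_g(Y_gZ)\|^2\le v_gE_gZ^2$. Hence, for $g\notin B$ and $|B|\le3$,
\[
E\|D_B(\nabla_gW)_K\|_F^2\le v_gE\|D_{B\cup g}W_K\|_F^2\le Cpv_g^2v_B .
\]
Also $D_g\nabla_gW=\nabla_gW$. Thus $|\nabla_gW|_3\le C\sqrt p\,v_g$, and Lemma \ref{Ldiv} gives $|\delta\nabla_gW|_2\le C\sqrt p\,v_g$. The second part of that lemma now yields
\[
|\delta\nabla_gW|_0^2\le C\sqrt p\,v_g|\nabla_gW|_0,\qquad|\delta^2\nabla_gW|_0^2\le C\sqrt p\,v_g|\delta\nabla_gW|_0 .
\]
Take square roots, sum over $g$, and apply the Cauchy--Schwarz inequality to each bound in turn.\done

Put $\sigma_{gh}^2=\tr(\Sigma_gW_{gh}\Sigma_hW_{gh})\le Cpv_gv_h$ and $s^2=E\tr W^2\le Cp$.

\begin{lemma}\label{Lvar}
Both $\sum_{g\ne h}\sigma_{gh}^2$ and $\sum_{g\ne h}(Y_g'W_{gh}Y_h)^2$ differ from $\tr W^2$ by $o(p)$ in $L^1$. Moreover, $\var(\tr W^2)\le Cp$.
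\end{lemma}

\pf{Lemma \ref{Lvar}} We have $\tr W^2=\sum_{g,h}\tr(\Sigma_gW\Sigma_hW)$. The terms with $g=h$ total at most $Cp\sum_gv_g^2=o(p)$. For $g\ne h$,
\[
|\tr(\Sigma_gW\Sigma_hW)-\sigma_{gh}^2|\le Cv_gv_h\|W-W_{gh}\|_*,
\]
and $E\|W-W_{gh}\|_*\le C(p\max_kv_k)^{1/2}$ by (\ref{W2}). This proves the first assertion. The variance bound follows from $|D_g\tr W^2|\le C\|D_gW\|_*$, (\ref{W2}), and the Efron--Stein inequality.

For the remaining assertion we apply Lemma \ref{Llln} twice. First take
\[
N_g^2=\sum_{h\ne g}(Y_g'W_{gh}Y_h)^2,\qquad N_{g,k}^2=\sum_{h\ne g,k}(Y_g'W_{ghk}Y_h)^2 .
\]
Then $EN_g^2\le Cpv_g$. By the triangle inequality and Lemma \ref{LW},
\[
E(N_g-N_{g,k})^2\le E(Y_g'W_{gk}Y_k)^2+\sum_{h\ne g,k}E\big(Y_g'(D_kW_{gh})Y_h\big)^2\le Cpv_gv_k .
\]
Also $N_g=\|A_gY_g\|$, where $A_g$ has rows $Y_h'W_{gh}$ for $h\neq g$. Since $\|A_g\|_F^2\le C\tr V$, (\ref{trV}) implies (\ref{aui}), and Lemma \ref{Llind} supplies the tail condition. Hence $\sum_gN_g^2$ is within $o(p)$ in $L^1$ of $\sum_{g\ne h}\|\Sigma_g^{1/2}W_{gh}Y_h\|^2$.

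Second, take $N_h^2=\sum_{g\ne h}\|\Sigma_g^{1/2}W_{gh}Y_h\|^2$ and $N_{h,k}^2=\sum_{g\ne h,k}\|\Sigma_g^{1/2}W_{ghk}Y_h\|^2$. In the same way $EN_h^2\le Cpv_h$ and $E(N_h-N_{h,k})^2\le Cpv_hv_k$. The tail condition holds because $N_h\le C\|Y_h\|$. Finally, $\sum_hE_hN_h^2=\sum_{g\ne h}\sigma_{gh}^2$.\done

\begin{lemma}\label{Lcf}
If $p\to\infty$, then $E\exp(itJ/\sqrt p)-\exp(-t^2s^2/p)\to0$ for every real $t$.
\end{lemma}

\pf{Lemma \ref{Lcf}} We first show that $A_g=\gamma_g'$ satisfies (\ref{aui}). Let $\Psi_K=\gamma_K(1-M\sqrt p/\|\gamma_K\|)_+$. This is a 1-Lipschitz function of $\gamma_K$ which vanishes on $\|\gamma_K\|\le M\sqrt p$. By (\ref{dual}) and the Cauchy--Schwarz inequality,
\begin{align*}
\tfrac12E\|\gamma_g\|^21(\|\gamma_g\|>2M\sqrt p)&\le E\gamma_g'\Psi_g=\sum_{h\ne g}E\,Y_h'W_{gh}D_h\Psi_g\\
&\le C|\gamma|_1\Big(\sum_{h\ne g}E\|Y_h\|^2\big[1(\|\gamma_g\|>M\sqrt p)+1(\|\gamma_{gh}\|>M\sqrt p)\big]\Big)^{1/2}.
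\end{align*}
By (\ref{gJ}) both events have probability at most $C/M^2$. Use (\ref{trV}) for the first and independence from $Y_h$ for the second. The right side is then at most $Cp/M+o(p)$ uniformly in $g$, which gives (\ref{aui}). With $T_g=Y_g'\gamma_g$, Lemma \ref{Llind} shows that for every $\eta>0$,
\begin{equation}\label{tails}
\sum_gET_g^21(|T_g|>\eta\sqrt p)+\sum_gE\|Y_g\|^21(\|Y_g\|>\eta\sqrt p)=o(p).
\end{equation}

We now derive a differential equation for the characteristic function, in the manner of Tikhomirov (1980). Let $\theta=t/\sqrt p$ and $F_K=\exp(i\theta J_K)$. All bounds below are uniform for $t$ in a bounded set. By (\ref{gJ}), for every $K$,
\begin{equation}\label{DF}
\sum_hE|D_hF_K|^2\le\theta^2|J|_1^2\le C .
\end{equation}

\emph{First expansion.} By (\ref{dual}), $E(JF)=\sum_gE\big(T_gF_g(e^{i\theta D_gJ}-1)\big)$. Since $|e^{ix}-1-ix|\le2|x|\min(|x|,1)$, linearizing the exponential produces an error of at most
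\[
2|\theta|\,|J|_1\Big(\sum_gET_g^2\min\big(\theta^2(D_gJ)^2,1\big)\Big)^{1/2}\le C\big(C\eta^2p+o(p)\big)^{1/2}.
\]
Here we split at $|T_g|=\eta\sqrt p$ and used (\ref{tails}). As $\eta$ is arbitrary, the error is $o(\sqrt p)$. The linear term is $i\theta\sum_gE\big(F_g\gamma_g'E_g(Y_gJ)\big)$. By (\ref{gJ}) and Lemma \ref{Lkey}, $\sum_gE|\gamma_g'\delta^2\nabla_gW|=o(p)$. So (\ref{comm}) gives
\begin{equation}\label{first}
E(JF)=2i\theta\sum_gE(\gamma_g'\Sigma_g\gamma_gF_g)+o(\sqrt p).
\end{equation}

\emph{Second expansion.} Applying (\ref{dual}) to the first factor $\gamma_g$,
\[
\sum_gE(\gamma_g'\Sigma_g\gamma_gF_g)=\sum_{g\ne h}E\Big(Y_h'W_{gh}\Sigma_g\big[F_{gh}D_h\gamma_g+\gamma_{gh}D_hF_g+(D_h\gamma_g)(D_hF_g)\big]\Big).
\]
Call the three resulting sums $S_1$, $S_2$ and $S_3$. In $S_1$, integrate over $Y_h$ and use (\ref{comm}) and Lemma \ref{Lkey}:
\[
\Big|S_1-\sum_{g\ne h}E(\sigma_{gh}^2F_{gh})\Big|\le\sum_{g\ne h}C\sqrt p\,v_g\,|\delta\nabla_hW|_0=o(p).
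\]
For $S_2$, we have $E(Y_h'W_{gh}\Sigma_g\gamma_{gh})^2\le Cpv_g^2v_h$. With (\ref{DF}) this gives $|S_2|\le C\sqrt p$, which is $o(p)$ because $p\to\infty$. For $S_3$, (\ref{tails}) and (\ref{DF}) give
\[
|S_3|\le C\sum_gv_g|\gamma|_1\Big(\sum_hE\|Y_h\|^2|D_hF_g|^2\Big)^{1/2}\le C\sqrt p\,\big(C\eta^2p+o(p)\big)^{1/2},
\]
so $S_3=o(p)$. Since $F-F_{gh}=D_gF+D_hF_g$, (\ref{DF}) also gives
\[
\sum_{g\ne h}E\big(\sigma_{gh}^2|F-F_{gh}|\big)\le Cp\Big(\sum_gv_g^2\Big)^{1/2}=o(p).
\]
By Lemma \ref{Lvar}, $E|\sum_{g\ne h}\sigma_{gh}^2-s^2|=o(p)$. Thus (\ref{first}) becomes $E(JF)=2i\theta s^2EF+o(\sqrt p)$.

It follows that $\psi(t)=E\exp(itJ/\sqrt p)$ satisfies $\psi'(t)=-2t(s^2/p)\psi(t)+o(1)$, uniformly on bounded sets. Multiply by $\exp(t^2s^2/p)$ and integrate from $\psi(0)=1$.\done

\pf{Theorem \ref{fail}} Let $k=p^{7/8}$. Let every observation in cluster $g$ equal $\sqrt G(\zeta_g,z_g')'$, where the vectors $(\zeta_g,z_g)\in\mathbb{R}\times\mathbb{R}^{p-1}$ are i.i.d.\ with
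\[
(\zeta_g,z_g)=\begin{cases}p^{-1/2}(1,0)&\text{with probability }k/G\quad\text{(type 1)},\\ p^{-1/2}(-1,Z)&\text{with probability }k/G\quad\text{(type 2)},\\ G^{-1/2}(Z_0,Z)&\text{otherwise}\quad\text{(type 3)},\end{cases}
\]
and $(Z_0,Z)$ is standard normal. The mean is zero. The covariance matrix of an observation is diagonal with entries tending uniformly to one, so (\ref{sizes}) holds with $r=2$. Types 1 and 2 contribute at most $2k/p\to0$ to $E(u'X_i)^2$, and type 3 is Gaussian. Since each row of the array is square integrable, (\ref{ui}) follows.

Let $\zeta$ and $z$ stack the $\zeta_g$ and $z_g'$, let $\iota$ be the $G$-vector of ones, and let $\Pi$ project on the columns of $z$. With probability tending to one, $(\zeta,z)$ has rank $p$. Partitioned regression then gives
\begin{equation}\label{Qlow}
Q_n=\iota'\Pi\iota+\frac{(\zeta'(I_G-\Pi)\iota)^2}{\zeta'(I_G-\Pi)\zeta}\ge\iota'\Pi\iota+\frac{(\zeta'(I_G-\Pi)\iota)^2}{\|\zeta\|^2}.
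\end{equation}
Given $\zeta$ and the types, the $z_g$ are independent and symmetric. Averaging over their signs,
\[
E\Big(\sum_{g\ne h}\Pi_{gh}\Big)^2\le2p,\qquad E\Big(\sum_{g\ne h}\zeta_g\Pi_{gh}\Big)^2\le2E\|\zeta\|^2=O(1).
\]
Thus $\iota'\Pi\iota=p+O_p(\sqrt p)$. Also $\|\zeta\|^2\xrightarrow{p}1$ and $\zeta'\iota=O_p(1)$, so $\zeta'(I_G-\Pi)\iota=-\sum_g\zeta_g\Pi_{gg}+O_p(1)$.

Type 1 clusters have $\Pi_{gg}=0$. Type 3 clusters contribute $O_p(1)$, because given $z$ and the types their $\zeta_g$ are independent $N(0,1/G)$. For type 2 we use $\Pi_{gg}\ge\|z_g\|^2/\|z\|^2$. The sum of $\|z_g\|^2$ over this type is $k(1+o_p(1))$. An $N\times p$ standard Gaussian matrix has norm $O_p(\sqrt N+\sqrt p)$, so $\|z\|=O_p(1)$. Hence $\zeta'(I_G-\Pi)\iota$ is at least of order $k/\sqrt p=p^{3/8}$ in probability. The last term in (\ref{Qlow}) is then at least of order $p^{3/4}$, which proves the theorem.\done

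\pf{Theorem \ref{main}} By passing to subsequences, we may assume that $p$ is constant or that $p\to\infty$. Take $m_g=0$, so that $\kappa_n\Xi_{gh}=\Omega_n^{-1/2}\widetilde\Omega_{gh}\Omega_n^{-1/2}$. Fix $0<\varepsilon<1/2$. By Assumption \ref{A3} we can choose $c$ such that the event
\[
\mathcal E=\Big\{\min_{g\ne h}\lambda_{\min}(\Xi_{gh})\ge c\Big\}
\]
has probability at least $1-\varepsilon$ for large $n$. On $\mathcal E$ we have $\kappa_na_{gh}=Y_g'W_{gh}Y_h$, so $L_n$ coincides with
\[
L_n^c=p+\sqrt p\,J/\widehat s,\qquad\widehat s^{\,2}=\sum_{g\ne h}(Y_g'W_{gh}Y_h)^2 .
\]
As $\varepsilon$ is arbitrary, it suffices to prove the conclusions for $L_n^c$.

Suppose $p\to\infty$. By (\ref{trV}) and the definition of $\kappa_n$, $\tr\Xi/p\xrightarrow{p}1$. On $\mathcal E$, Jensen's inequality gives $\tr W^2=\tr\Xi^{-2}\ge p(p/\tr\Xi)^2$. Hence $p/4\le s^2\le Cp$ for large $n$. Lemma \ref{Lvar} gives $\widehat s/s\xrightarrow{p}1$. Lemma \ref{Lcf}, applied along subsequences on which $s^2/p$ converges, gives $J/(\sqrt2s)\xrightarrow{d}N(0,1)$. So $(L_n^c-p)/\sqrt{2p}\xrightarrow{d}N(0,1)$. The same holds for $(\chi_p^2-p)/\sqrt{2p}$, and (\ref{chi}) follows from P\'olya's theorem.

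Suppose $p$ is constant. Then $\kappa_n\to1$ and $\Gamma\to0$. The Lindeberg condition (\ref{lind}) has the classical consequences
\begin{equation}\label{fixed}
\sum_gY_g\xrightarrow{d}N(0,I_p),\qquad V\xrightarrow{p}I_p,\qquad\max_g\|Y_g\|\xrightarrow{p}0 .
\end{equation}
Let $A=W-I_p$. By bounded convergence, $\max_{g\ne h}E\|A_{gh}\|_F^2\to0$. Using (\ref{dual}) twice, and $|\delta^2A|_2\le C|A|_4\le C$,
\[
E(\delta^2A)^2=\sum_{g\ne h}E\big(Y_g'A_{gh}Y_h\,D_gD_h\delta^2A\big)\le C\Big(\sum_{g\ne h}v_gv_hE\|A_{gh}\|_F^2\Big)^{1/2}\to0 .
\]
Therefore $J=\sum_{g\ne h}Y_g'Y_h+o_p(1)=\|\sum_gY_g\|^2-p+o_p(1)$. By Lemma \ref{Lvar}, $\widehat s^{\,2}\xrightarrow{p}p$. So $L_n^c=\|\sum_gY_g\|^2+o_p(1)$. By (\ref{fixed}), $Q_n$ has the same expansion and the limit is $\chi_p^2$.\done

\pf{Theorem \ref{cond}} Write $V_{gh}=\sum_{k\ne g,h}Y_kY_k'$, so that the matrix in Assumption \ref{A3} is $V_{gh}+\Gamma$. If $p$ is bounded, then $\Gamma\to0$ in cases 1, 2 and 4, and (\ref{fixed}) gives the result. We may therefore assume $p\to\infty$.

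\emph{Case 1.} We use a truncation argument of the kind in Koltchinskii and Mendelson (2015). Let $\varepsilon=1/(32\sqrt p)$. By (\ref{ellb}),
\[
\ell(\varepsilon)\le2\cdot32^{r-2}C_0^{r/2}\,\omega\big(1/(64\sqrt{c_0})\big)\le1/4
\]
for small $c_0$. Let $f(x)=\min(x^2,\varepsilon^2)$ and $Z=\inf_u\sum_gf(u'Y_g)$. Then $\sum_gEf(u'Y_g)\ge3/4$ for all $u$. The function $f$ vanishes at zero and has Lipschitz constant $2\varepsilon$. With independent random signs $\epsilon_g$, the symmetrization and contraction inequalities (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give
\[
E\sup_u\Big|\sum_g\big(f(u'Y_g)-Ef(u'Y_g)\big)\Big|\le8\varepsilon\,E\Big\|\sum_g\epsilon_gY_g\Big\|\le8\varepsilon\sqrt p=\tfrac14 .
\]
Thus $EZ\ge1/2$. Let $Z_g$ be the infimum without cluster $g$, attained at a vector $u_g$ which does not depend on $Y_g$. Then $0\le Z-Z_g\le\varepsilon|u_g'Y_g|$, so $\var(Z)\le\varepsilon^2\sum_gv_g\to0$. Since $\lambda_{\min}(V_{gh})\ge Z-2\varepsilon^2$ for all $g\ne h$, the result follows.

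\emph{Case 2.} We use random rounding, as in Livshyts (2021). Fix $0<t\le1/2$. Let $\mathcal N$ be the set of points of $(t/\sqrt p)\mathbb{Z}^p$ with norm in $[1/2,2]$. Comparing volumes gives $|\mathcal N|\le(C/t)^p$. By (\ref{trV}) we may work on the event $\tr V\le4p$.

Given $u$, round its coordinates independently to adjacent lattice values, preserving their means. The rounded vector $w$ lies in $\mathcal N$, and the mean of $(w-u)'V(w-u)$ over the rounding is at most $t^2\tr V/p\le4t^2$. Consequently $\lambda_{\min}(V_{gh})\le t^2$ implies $w'V_{gh}w\le9t^2$ for some $w\in\mathcal N$.

For fixed $w\in\mathcal N$, the small-ball condition gives
\[
E\exp\Big(-\frac{G(w'Y_k)^2}{9t^2}\Big)=\int_0^\infty2xe^{-x^2}P\big(\sqrt G|w'Y_k|\le3tx\big)\,dx\le Ct .
\]
By independence and Markov's inequality, $P(w'V_{gh}w\le9t^2)\le e^G(Ct)^{G-2}$. A union bound gives
\[
P\Big(\min_{g\ne h}\lambda_{\min}(V_{gh})\le t^2\Big)\le G^2C^Gt^{G-p-2}+o(1),
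\]
with $C$ independent of $t$. Since $\limsup p/G<1$, this tends to zero for small $t$.

\emph{Case 3.} By (\ref{ui}), $\lambda_{\max}(\Omega_n)\le Cn^{-1}\sum_gn_g^2$. Hence $\lambda_{\min}(\Gamma)$ is bounded away from zero. Also $\Gamma$ has bounded condition number, so $\lambda_{\min}(\Gamma)/\kappa_n$ is bounded away from zero.

\emph{Case 4.} Now $\lambda_{\max}(\Omega_n)\le Cn^{-1}\sum_gn_g^2\le C\lambda_n$. With $\rho=p\bar w^2$, the eigenvalues of $\Gamma$ lie in $[\tau\rho/C,\tau\rho]$, and $\kappa_n\le1+\tau\rho$. The first inequality of case 1 holds because $r=2$. Along indices with $\rho\le c_0$, $\kappa_n$ is bounded and case 1 applies to $V_{gh}$. Along the other indices, $\lambda_{\min}(\Gamma)/\kappa_n$ is bounded away from zero.\done

\pf{Theorem \ref{power}} Take $m_g=\pi_g\Delta$ with $\pi_g=n_g/n$. Then $\sum_g\|m_g\|^2\to0$ by hypothesis. Since $(u'Y_k+u'm_k)^2\ge\frac12(u'Y_k)^2-\|m_k\|^2$, Assumption \ref{A3} again allows us to choose $c$ with $P(\mathcal E)\ge1-\varepsilon$ for large $n$. On $\mathcal E$ we have $W=\kappa_nH_n$ and
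\[
\kappa_na_{gh}=b_{gh},\qquad\text{where }b_{gh}=(Y_g+m_g)'W_{gh}(Y_h+m_h).
\]
We still have $\tr\Xi/p\xrightarrow{p}1$. As in the proof of Theorem \ref{main}, $p/4\le s^2\le Cp$, both $\widehat s^{\,2}/s^2$ and $\tr W^2/s^2$ tend to one in probability, and $J/(\sqrt2s)\xrightarrow{d}N(0,1)$.

Expand
\[
\sum_{g\ne h}b_{gh}=J+2\sum_g\pi_g\Delta'\gamma_g+\sum_{g\ne h}\pi_g\pi_h\Delta'W_{gh}\Delta .
\]
By Lemma \ref{Ldiv} and (\ref{W1}), $|u'\gamma|_0\le C|u'W|_1\le C$. So the middle term is $O_p(\|\Delta\|)=o_p(\sqrt p)$. By (\ref{W1}), the last term differs from $\Delta'W\Delta$ in $L^1$ by at most
\[
C\|\Delta\|^2\Big(\sum_g\pi_g^2+\max_gv_g^{1/2}\Big)=o(\sqrt p).
\]
For the denominator,
\[
\sum_{g\ne h}(b_{gh}-Y_g'W_{gh}Y_h)^2\le C\Big(\sum_g\|m_g\|^2\Big)\Big(\tr V+\sum_g\|m_g\|^2\Big)=o_p(p).
\]
Hence, on $\mathcal E$,
\[
\frac{L_n-p}{\sqrt{2p}}=\frac{J}{\sqrt2\,s}+\frac{\Delta'H_n\Delta}{\sqrt{2\tr H_n^2}}+o_p(1).
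\]
As $\varepsilon$ is arbitrary, the theorem follows.\done

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bai, Z. and H. Saranadasa (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statistica Sinica} 6.

Boot, T. and J. W. Ligtenberg (2025). Identification- and many instrument-robust inference via invariant moment conditions. arXiv:2303.07822.

Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.

Chen, L. S., D. Paul, R. L. Prentice and P. Wang (2011). A regularized Hotelling's $T^2$ test for pathway analysis in proteomic studies. \emph{Journal of the American Statistical Association} 106.

Chen, S. X., L. Peng and Y.-L. Qin (2009). Effects of data dimension on empirical likelihood. \emph{Biometrika} 96.

Chen, S. X. and Y.-L. Qin (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Annals of Statistics} 38.

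Crudu, F., G. Mellace and Z. S\'andor (2021). Inference in instrumental variable models with heteroskedasticity and many instruments. \emph{Econometric Theory} 37.

Djogbenou, A. A., J. G. MacKinnon and M. \O. Nielsen (2019). Asymptotic theory and wild bootstrap inference with clustered errors. \emph{Journal of Econometrics} 212.

Efron, B. (1969). Student's $t$-test under symmetry conditions. \emph{Journal of the American Statistical Association} 64.

Hansen, B. E. and S. Lee (2019). Asymptotic theory for clustered samples. \emph{Journal of Econometrics} 210. arXiv:1902.01497.

Helffer, B. and J. Sj\"ostrand (1989). \'Equation de Schr\"odinger avec champ magn\'etique et \'equation de Harper. In \emph{Schr\"odinger Operators}, Lecture Notes in Physics 345. Springer.

Hjort, N. L., I. W. McKeague and I. Van Keilegom (2009). Extending the scope of empirical likelihood. \emph{Annals of Statistics} 37.

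Kim, I. and A. Ramdas (2024). Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli} 30.

Koles\'ar, M., P. Min, W. Wang and Y. Zhang (2026). Cluster-robust inference for quadratic forms. arXiv:2602.13537.

Koltchinskii, V. and S. Mendelson (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{International Mathematics Research Notices} 2015.

Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.

Li, Y., G. Pan and W. Zhou (2026). When is Hotelling's $T^2$ asymptotically $F$-distributed? arXiv:2610.12903.

Ligtenberg, J. W. (2026). Inference in clustered IV models with many and weak instruments. arXiv:2306.08559.

Livshyts, G. V. (2021). The smallest singular value of heavy-tailed not necessarily i.i.d.\ random matrices via random rounding. \emph{Journal d'Analyse Math\'ematique} 145.

MacKinnon, J. G., M. \O. Nielsen and M. D. Webb (2023). Cluster-robust inference: a guide to empirical practice. \emph{Journal of Econometrics} 232.

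Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. \emph{Review of Economic Studies} 89.

Newey, W. K. and F. Windmeijer (2009). Generalized method of moments with many weak moment conditions. \emph{Econometrica} 77.

Nourdin, I. and G. Peccati (2012). \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press.

Pan, G. M. and W. Zhou (2011). Central limit theorem for Hotelling's $T^2$ statistic under large dimension. \emph{Annals of Applied Probability} 21.

Park, J. and D. N. Ayyala (2013). A test for the mean vector in large dimension and small samples. \emph{Journal of Statistical Planning and Inference} 143.

Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory of Probability and Its Applications} 25.

Yap, L. (2024). Asymptotic theory for two-way clustering. arXiv:2301.03805.

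Yomakou, A. M., A. Taamouti and E. S. Tsyawo (2026). Z-estimation under unignorably large clusters. arXiv:2611.10925.

\endgroup
\end{document}
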